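# A Short Proof of the Consistency of Training with Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Holmström and Koistinen proved that a network trained on noisy copies of its data has asymptotically optimal weights. Their proof rests on the strong $L_1$ consistency of kernel density estimates. We give a proof that uses no density estimation. The noise is viewed as smoothing the loss, and Lebesgue's differentiation theorem reduces the result to the ordinary strong law of large numbers. One argument covers both pattern classification and mapping estimation. It also needs weaker hypotheses: the noise level may depend on the data and may tend to zero at any rate, and second moments suffice. A separate short argument recovers the companion results on noncompact weight sets.**

## I. Introduction

A SMALL training set can be enlarged at will by adding random noise to its members. A basic requirement on this method is consistency: as the original sample grows and the noise is reduced, the trained weights should approach those that minimize the true expected loss. Holmström and Koistinen established this, together with uniform convergence of the training loss, for pattern classifiers [1, Theorems 2 and 3] and for networks that estimate a mapping [1, Theorems 5 and 6]. We call these statements the *consistency theorem*. The data and noise densities need not be smooth, and the network need only be measurable in its input.

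The proof in [1] bounds the error in the loss by the $L_1$ error of a kernel density estimate and invokes Devroye's exponential inequality for that error [2]. It then treats classifiers by conditioning on the class counts, and mappings by Hölder's inequality. Jennrich's uniform law of large numbers [3] and a subsequence argument complete it. The shortest route previously known to us is the same one, with Devroye's theorem proved by McDiarmid's martingale inequality and bias and variance estimates [4], [5].

Uniform laws for smoothed empirical measures have also been studied in their own right [6], [7], and it is known that they can hold with no lower bound on the amount of smoothing. A close result is [8, Theorem 7], which gives consistency of minimizers when the losses share a modulus of continuity in the data variable and the smoothing is independent of the sample. The losses in [1] need not satisfy that continuity assumption.

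Our approach is to let the noise act on the loss instead of on the data distribution. A small amount of smoothing hardly changes a function at its Lebesgue points, and almost every training vector is such a point. The effect of *all* sufficiently small noise levels is therefore dominated by *one* function with small expectation, to which the strong law applies. No density is estimated, no concentration inequality or uniform law is quoted, and there is no conditioning on class counts.

The individual devices are classical. Convergence of kernel averages at Lebesgue points is treated in [9, ch. 2]. Controlling averages of varying functions by a fixed supremum is Maker's idea [10]. The passage from single functions to uniform convergence is the simple-function approximation behind Mourier's strong law [11], and the last step, to minimizers, is standard. Our contribution is to show that these suffice for the full theorem.

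Section II states the results, Section III discusses the conditions on the noise level, and Section IV concludes. All proofs are given in the Appendix.

## II. Analyzing Noise as a Smoothing of the Loss

### A. Networks and Loss Functions

We keep the assumptions of [1]. The weight set $W\subset\mathbb R^l$ is nonempty. The network $g:\mathbb R^k\times W\to\mathbb R^m$ is Borel measurable in $x$, continuous in $w$, and satisfies $\|g\|\le M<\infty$. For $z=(x,y)\in\mathbb R^p$, $p=k+m$, put

$$\ell(z,w)=\|y-g(x,w)\|^2,\qquad q(z)=1+\|y\|^2 .$$

With $C=1+M^2$ we have, for $z,s\in\mathbb R^p$ and $t>0$,

$$0\le \ell(z,w)\le Cq(z),\qquad q(z+ts)\le 2\max(1,t^2)\,q(z)q(s).\tag{1}$$

The training vectors $Z_1,Z_2,\ldots$ are independent with distribution $\mu$, and $\mu_n$ is the empirical distribution of the first $n$. We write $\mu\varphi$ for $\int\varphi\,d\mu$, and $\|u\|_W$ for $\sup_{w\in W}|u(w)|$. The ideal loss is $\lambda(w)=\mu\,\ell(\cdot,w)$.

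### B. Pattern Classification and Mapping Estimation

The two applications have a common form. Regard $\mathbb R^d$ as the subspace of $\mathbb R^p$ spanned by the first $d$ coordinates. The distribution $\mu$ is concentrated on a union $V$ of disjoint translates $V_1,\ldots,V_b$ of $\mathbb R^d$, and its restriction to $V_j$ has a density $f_j$ with respect to $d$-dimensional Lebesgue measure. The noise has a Borel probability density $K$ on $\mathbb R^d$. We assume throughout that

$$\mu q<\infty,\qquad \int_{\mathbb R^d}q(s)K(s)\,ds<\infty.\tag{2}$$

1) *Pattern classification.* Take $d=k$, $b=m$, and $V_j=\mathbb R^k\times\{e_j\}$, where $e_j$ is the $j$th unit vector. Then $f_j$ is the density of class $j$ multiplied by its prior probability, and (2) holds automatically.

2) *Mapping estimation.* Take $d=p$, $b=1$, and $V_1=\mathbb R^p$. Then (2) follows from the moment conditions of order $2+\epsilon$ assumed in [1, (17) and (18)].

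For a vector $h=(h^1,\ldots,h^b)$ of positive noise levels, write $h(z)=h^j$ when $z\in V_j$. The vector $H_n$ used with $n$ training samples may be any Borel function of $Z_1,\ldots,Z_n$. A noisy sample is $Z_I+H_n(Z_I)S$, where $I$ is uniform on $\{1,\ldots,n\}$, $S$ has density $K$, and both are drawn independently of each other, of the data, and of earlier draws. This includes Procedures 1 and 2 of [1].

Let $\nu_n$ be the distribution of a noisy sample given the data, and let $\nu_{n,r}$ be the empirical distribution of the first $r$ noisy samples. The expected noisy loss and the loss minimized in training are

$$\lambda^{(n)}(w)=\nu_n\ell(\cdot,w),\qquad \hat\lambda^{(n)}_r(w)=\nu_{n,r}\ell(\cdot,w).$$

Our starting point is the identity

$$\nu_n\varphi=\mu_n(T_{H_n}\varphi),\qquad\text{where}\quad T_h\varphi(z)=\int_{\mathbb R^d}\varphi\big(z+h(z)s\big)K(s)\,ds.\tag{3}$$

### C. Consistency

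We consider two conditions, each to hold with probability 1 for every $j$:

$$H_n^j\to0,\tag{4}$$

$$n(H_n^j)^d\to\infty.\tag{5}$$

Both hold under the hypotheses of [1]. For mapping estimation they are exactly [1, (21)]. For classification, [1] takes $H_n^j=h^j_{N_n^j}$, where $N_n^j$ counts the samples from class $j$ and the deterministic sequence $(h_i^j)_i$ satisfies $h_i^j\to0$ and $i(h_i^j)^k\to\infty$. (The level is irrelevant when $N_n^j=0$.) The priors in [1] are positive, so $N_n^j\to\infty$ with probability 1. This gives (4), and it gives (5) because $n\ge N_n^j$.

The first result concerns a single function.

*Proposition 1:* Assume (4). Let $\varphi:V\to\mathbb R$ be a Borel function with $|\varphi|/q$ bounded. Then, with probability 1,

$$\lim_{r\to\infty}\nu_{n,r}\varphi=\nu_n\varphi\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}\nu_n\varphi=\mu\varphi .$$

The consistency theorem follows by approximation.

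*Theorem 1:* Assume (4), and let $W$ be compact. Let $W^0$ be the set of minimizers of $\lambda$. Outside an event of probability 0,

$$\lim_{n\to\infty}\ \limsup_{r\to\infty}\ \|\hat\lambda_r^{(n)}-\lambda\|_W=0,\tag{6}$$

and, for every choice of minimizers $\hat w_r^{(n)}$ of $\hat\lambda_r^{(n)}$,

$$\lim_{n\to\infty}\ \limsup_{r\to\infty}\ \operatorname{dist}\big(\hat w_r^{(n)},W^0\big)=0.\tag{7}$$

Theorem 1 contains Theorems 2, 3, 5, and 6 of [1]. The remaining two, Theorems 1 and 4, serve there as intermediate steps, but they allow noncompact $W$. We do not need them for Theorem 1. They are contained in the next result.

*Theorem 2:* Assume (4) and (5), and let $W$ be arbitrary. Then $\|\lambda^{(n)}-\lambda\|_W\to0$ with probability 1.

## III. Choosing the Noise Level

### A. Levels Computed from the Data

The theorems of [1] use noise levels prescribed as functions of the sample sizes, whereas the method recommended there is cross-validation. Theorem 1 applies to any measurable selection rule whose positive output tends to zero with probability 1. This can always be enforced by capping the output with a deterministic positive sequence that tends to zero, however slowly. Capped cross-validation and capped jackknifing are therefore consistent.

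### B. The Role of the Lower Bound

Condition (5) cannot be dropped from Theorem 2. Consider a single class, so that $y=1$, with input density $f$ and a deterministic level $h_n$. Let $W=\{1,2,\ldots\}$, let $A_1,A_2,\ldots$ enumerate the finite unions of rational boxes in $\mathbb R^k$, and set $g(x,w)=1-1_{A_w}(x)$. Then $\ell(z,w)=1_{A_w}(x)$. The sets $A_w$ approximate every Borel set with respect to any finite Borel measure, so

$$\|\lambda^{(n)}-\lambda\|_W=\frac12\int|f_{n,h_n}-f|,$$

where $f_{n,h_n}$ is the kernel estimate of $f$. Devroye [2] showed that this integral tends to zero in probability only if $h_n\to0$ and $nh_n^k\to\infty$.

Thus the intermediate result used in [1] contains the whole problem of $L_1$ consistency. Theorem 1 has an easier proof because compactness is used from the start.

## IV. Conclusions

The consistency of training with additive noise follows from one pointwise inequality, (8) below, and the scalar strong law. The proof treats both applications together and retains the full generality of the network and of the densities. A lower bound on the noise level is needed only for uniformity over noncompact weight sets.

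## Appendix

The proofs of Proposition 1 and Theorem 1 use basic integration theory, the separability of $C(W)$ for compact $W$, the scalar strong law of large numbers, and Lebesgue's differentiation theorem [12, Theorem 3.20]. The last states that if $\varphi$ is locally integrable on $\mathbb R^d$, then

$$\lim_{t\downarrow0}\ t^{-d}\int_{\|v\|\le t}|\varphi(z+v)-\varphi(z)|\,dv=0\qquad\text{for almost every }z.$$

*Proof of Proposition 1:* We may assume $|\varphi|\le q$. By (1) and (2), $\nu_nq<\infty$. The first assertion is then the strong law, applied for each $n$ conditionally on the data.

For the second, let $0<\delta\le1$ and define, with $v$ ranging over $\mathbb R^d$,

$$D_\delta(z)=\sup_{0<t\le\delta}\ t^{-d}\int_{\|v\|\le t}|\varphi(z+v)-\varphi(z)|\,dv,\qquad z\in V.$$

This function is Borel, since rational $t$ suffice, and $D_\delta\le5\cdot2^dq$ by (1). By Lebesgue's theorem, $D_\delta\to0$ as $\delta\to0$ almost everywhere on each $V_j$, and hence $\mu$-almost everywhere. Dominated convergence gives $\mu D_\delta\to0$.

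For $c\ge1$ let

$$G_c=\{s:\|s\|\le c,\ K(s)\le c\},\qquad \eta_c=\int_{\mathbb R^d\setminus G_c}qK .$$

By (2), $\eta_c\to0$ as $c\to\infty$. Whenever $\max_jh^j\le\delta/c$, we have

$$|T_h\varphi-\varphi|\le c^{d+1}D_\delta+3\eta_c\,q.\tag{8}$$

To see this, split the integral $\int|\varphi(z+h(z)s)-\varphi(z)|K(s)\,ds$ in two. On $G_c$, bound $K$ by $c$, substitute $v=h(z)s$, and use the definition of $D_\delta$ with $t=ch(z)$. Off $G_c$, bound the absolute difference by $3q(z)q(s)$, using (1).

The right side of (8) does not depend on $h$. By (4), with probability 1 the inequality applies to $h=H_n$ for all large $n$. Average it over $Z_1,\ldots,Z_n$, use (3), and apply the strong law to $\varphi$, $D_\delta$, and $q$. With probability 1,

$$\limsup_{n\to\infty}|\nu_n\varphi-\mu\varphi|\le c^{d+1}\mu D_\delta+3\eta_c\,\mu q .$$

Let $\delta\to0$ and then $c\to\infty$, both along sequences. □

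*Proof of Theorem 1:* Let $u_1=0,u_2,u_3,\ldots$ be dense in $C(W)$, and put

$$\rho_N(z)=\min_{a\le N}\|\ell(z,\cdot)-u_a\|_W .$$

Each of these norms is Borel in $z$, being a supremum over a countable dense subset of $W$. Since $\rho_N\le Cq$ and $\rho_N\to0$ pointwise, $\mu\rho_N\to0$.

Fix $N$, and partition $V$ into Borel sets $B_1,\ldots,B_N$ according to the first index that attains the minimum. Then $|\ell(z,w)-\sum_a1_{B_a}(z)u_a(w)|\le\rho_N(z)$ for all $z$ and $w$. Integrating against $\nu_{n,r}$ and against $\mu$ gives

$$\|\hat\lambda_r^{(n)}-\lambda\|_W\le\nu_{n,r}\rho_N+\mu\rho_N+\sum_{a=1}^N\|u_a\|_W\,\big|\nu_{n,r}(B_a)-\mu(B_a)\big| .$$

By Proposition 1, with probability 1 the right side tends to $2\mu\rho_N$ as first $r\to\infty$ and then $n\to\infty$. Letting $N\to\infty$ proves (6).

Now fix an outcome for which (6) holds, and let $\epsilon>0$. The function $\lambda$ is continuous by dominated convergence. Hence there is $\gamma>0$ such that $\lambda\ge\min\lambda+\gamma$ on the compact set $\{w\in W:\operatorname{dist}(w,W^0)\ge\epsilon\}$. Comparing $\hat w_r^{(n)}$ with a point of $W^0$ shows that

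$$\lambda\big(\hat w_r^{(n)}\big)\le\min\lambda+2\|\hat\lambda_r^{(n)}-\lambda\|_W .$$

By (6), for each sufficiently large $n$ the last term is below $\gamma$ for all large $r$, and then $\operatorname{dist}(\hat w_r^{(n)},W^0)<\epsilon$. This proves (7). □

The consistency theorem is now proved. The remaining proof is a condensed form of Devroye's reduction to cell counts [2], applied to the smoothed functions $T_h\varphi$. It uses two further standard facts.

1) For integrable $u$ on $\mathbb R^d$, the modulus $\omega(u,t)=\sup_{\|v\|\le t}\int|u(\cdot+v)-u|$ is bounded and tends to 0 with $t$ [12, Proposition 8.5].

2) For a fixed Borel set $A$ and $\epsilon>0$, the event $\mu_n(A)>\mu(A)+\epsilon$ has probability at most $e^{-2\epsilon^2n}$ [13, Theorem 1].

*Proof of Theorem 2:* Let $\varphi$ range over the Borel functions $V\to[0,1]$. We first show that $\Delta_n=\sup_\varphi|\nu_n\varphi-\mu\varphi|\to0$ with probability 1. Translating the variable of integration gives

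$$|\mu(T_h\varphi)-\mu\varphi|\le\beta(h):=\sum_j\int\omega(f_j,h^j\|s\|)K(s)\,ds,\tag{9}$$

$$|T_h\varphi(z)-T_h\varphi(z')|\le\omega\big(K,\|z-z'\|/h^j\big),\qquad z,z'\in V_j.\tag{10}$$

By (4) and dominated convergence, $\beta(H_n)\to0$.

Fix $\epsilon>0$. Choose a cube in each $V_j$ so that the rest $U$ of $V$ has $\mu(U)\le\epsilon$. For $n\ge b/\epsilon^2$, cut each cube into $\lfloor(\epsilon^2n/b)^{1/d}\rfloor^d$ equal subcubes. These and $U$ form a partition of $V$ whose cells have at most $2^{\epsilon^2n+1}$ unions. The series $\sum_n2^{\epsilon^2n+1}e^{-2\epsilon^2n}$ converges. By the Borel–Cantelli lemma, with probability 1 we therefore have, for all large $n$,

$$\mu_n(A)\le\mu(A)+\epsilon\qquad\text{for every union }A\text{ of cells}.\tag{11}$$

The subcubes have diameter $O(n^{-1/d})$. By (5) and (10), the function $\psi=T_{H_n}\varphi$ varies by at most $\tau_n$ on each subcube, where $\tau_n\to0$ and $\tau_n$ does not depend on $\varphi$. Let $\psi^*$ equal, on each cell, the supremum of $\psi$ over that cell. Integrating (11) with $A=\{\psi^*>t\}$ over $0<t<1$ gives $\mu_n\psi^*\le\mu\psi^*+\epsilon$. Hence, by (3) and (9),

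$$\nu_n\varphi=\mu_n\psi\le\mu\psi^*+\epsilon\le\mu\psi+\tau_n+2\epsilon\le\mu\varphi+\beta(H_n)+\tau_n+2\epsilon .$$

The same bound holds for $1-\varphi$, so $\limsup_n\Delta_n\le2\epsilon$. Letting $\epsilon\to0$ along a sequence gives $\Delta_n\to0$.

Finally, for $t=1,2,\ldots$ put $\theta_t=\max(Cq-t,0)$. By (1), $0\le\ell-\min(\ell,t)\le\theta_t$, and so

$$\|\lambda^{(n)}-\lambda\|_W\le t\Delta_n+\nu_n\theta_t+\mu\theta_t .$$

By Proposition 1, the right side tends to $2\mu\theta_t$ with probability 1. By (2), $\mu\theta_t\to0$ as $t\to\infty$. □
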